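# POTENTIAL ERRORS ADD UP: SHARP MINIMAX BOUNDS FOR HARD-CONSTRAINED DIFFUSION ON STRONGLY LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle samplers condition a diffusion model on an event of probability $p$ by approximating the chance that a noisy state ends up feasible. A recent analysis bounds the sampling error at time $t$ by the relative $L^1$ error of this potential at the same time, plus a particle term with an unspecified constant. We determine the best guarantee that such error bounds can give to any algorithm. We assume 1-strongly log-concave data, exact reverse transitions and a mild resolution condition on the constraint. Let the potential error at noise variance $t$ be at most $\delta(t)+\log^{-2}(1/p)$, where $\delta$ is nondecreasing and varies at most polynomially. For fixed $\theta\in(0,1)$, the minimax total variation error with $p^{-\theta}$ queries converges, as $p\to0$, to

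$$\min\Big\{1,\ \sum_{j\ge1}\delta\big((1-\theta)^j\big)\Big\}.$$

Sequential Monte Carlo attains this value by resampling only on a geometric grid. The lower bound covers all adaptive algorithms. It uses Gaussian data in dimension $\operatorname{polylog}(1/p)$ and potentials that are a sigmoid of one discontinuous black-box function of Tweedie's estimate. In particular, intermediate targets that are all within any fixed positive total variation tolerance can leave $p^{-1+o(1)}$ queries necessary to find one feasible point.

## 1 INTRODUCTION

Many uses of diffusion models call for a sample conditioned on a feasible set $C$, and $C$ is often rare under the model (Finzi et al., 2023; Subedi et al., 2026). Sequential Monte Carlo (SMC) handles this by reweighting partially denoised particles (Wu et al., 2023; Singhal et al., 2025). The ideal potential is $h_t(\boldsymbol x)=\Pr(\mathbf X_0\in C\mid \mathbf X_t=\boldsymbol x)$, which in practice must be replaced by an approximation $\tilde h_t$.

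Uncertainty-Aware SMC (UA-SMC; Anonymous, 2026) treats sets $C=\{V\ge\hat V\}$ with a black-box function $V$. It uses

$$\tilde h_t(\boldsymbol x)=\sigma\big(\alpha_t(V(\hat{\boldsymbol x}_0(\boldsymbol x))-\hat V)\big), \tag{1}$$

where $\sigma$ is the sigmoid and $\hat{\boldsymbol x}_0$ is Tweedie's estimate. Its analysis runs through the *potential error*

$$e_t=\frac{\mathbb E|h_t(\mathbf X_t)-\tilde h_t(\mathbf X_t)|}{\Pr(\mathbf X_0\in C)}. \tag{2}$$

Theorem 1 of that paper bounds the total variation (TV) distance between the exact and approximate intermediate targets by $e_t$. The proof of its Theorem 2 bounds the error of $n$ particles by $C_t(n^{-1/2}+e_t)$, and then estimates $e_t$.

The constant $C_t$ is not quantified, and errors made before time $t$ do not appear in the bound. With unlimited particles those errors are harmless. But rejection sampling already succeeds with about $1/p$ draws, so the budgets of interest are far smaller. We ask what bounds on $e_t$ can guarantee at those budgets, allowing any change to the algorithm.

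### 1.1 Our Contributions

Write the query budget as $p^{-\theta}$. Consider sequences of *checkpoints* along which the noise variance shrinks by at most a factor $1-\theta$ per step, and charge each checkpoint its potential error. Under the assumptions of Section 3.1, the cheapest such sequence determines the best achievable sampling error.

- We show that SMC which resamples only at the cheapest checkpoints achieves their total charge, up to an additive $1/\log(1/p)$. This holds for 1-strongly log-concave data in any dimension. See Theorem 1.
- We prove an asymptotically matching lower bound, including the leading constant, for every adaptive algorithm. The hard instances have Gaussian data and potentials of the form (1) with a discontinuous $V$. See Theorem 2 and Corollary 1.
- We evaluate the bounds for two error profiles. For error $\delta_0t^\beta$ and a budget $N$ that is superpolylogarithmic but subpolynomial in $1/p$, the optimal error decays only as $1/\log N$. For constant error, no algorithm improves on the exponent of rejection sampling in the worst case. See Section 5.

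### 1.2 Additional Related Works

The closest upper bounds concern language models. Rohatgi et al. (2025) show that backtracking prevents bounded multiplicative errors in a value function from compounding. Golowich et al. (2026) analyze SMC under a one-step coverage condition, paying additively for the mass that each intermediate target underweights. Theorem 1 is a bound of their type. Its new ingredient is the largest diffusion step that a given budget can cover. Theorem 2 shows that the additive payment is then unavoidable, even with backtracking. The lower bounds of Golowich et al. concern particular classes of particle filters, and those of Zhu & Lu (2026) concern trees with multiplicative Bellman error. Strasman et al. (2026) give upper bounds for SMC-guided diffusion.

Xun & Price (2026) use random codebooks to prove lower bounds for unconditional sampling from inexact scores. Wang & Zhang (2026) and Chen et al. (2026) mix codebooks of many sizes and cut off individual contributions so that informative queries are rare. We borrow both ideas. Their bounds are polynomial in the dimension and tight up to logarithmic factors. In our problem the model is known and the event is hidden, and we obtain the leading constant at budgets up to nearly $1/p$.

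Our feasible sets resemble complements of the random polytopes of Nazarov (2003). Proposition 1 adapts Neveu's (1976) martingale proof of Nelson's (1973) hypercontractive inequality. Proposition 2 is a continuous form of the classical duality between piercing and packing intervals.

### 1.3 Organization

Section 2 fixes notation. Section 3 defines the minimax problem and the sampler. Section 4 states the bounds, and Section 5 evaluates them. Appendix A contains the proofs.

## 2 BACKGROUND

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.1 Diffusion Models

We index the variance-preserving forward process by its noise variance $t\in[0,1]$, so that

$$\mathbf X_t\mid\mathbf X_0\sim\mathcal N(\sqrt{1-t}\,\mathbf X_0,\ t\boldsymbol I).$$

The reverse process runs from $t=1$ to $t=0$. We assume that its transitions can be sampled exactly.

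The data law is *1-strongly log-concave* if its density is $e^{-U}$ with $U(\boldsymbol x)-\|\boldsymbol x\|^2/2$ convex. After rescaling, this includes every nondegenerate Gaussian. For $\mathcal N(0,\boldsymbol I)$ data, every $\mathbf X_t$ is standard Gaussian and $\hat{\boldsymbol x}_0(\boldsymbol x_t)=\sqrt{1-t}\,\boldsymbol x_t$. The posterior is then exactly Gaussian, as the analysis of UA-SMC assumes.

Set $p_C=\Pr(\mathbf X_0\in C)$ and $\pi=\Pr(\,\cdot\mid\mathbf X_0\in C)$. We abbreviate $h_t(\mathbf X_t)$ to $h_t$. It is a martingale along the reverse process, and $h_t/p_C$ is the density of $\pi$ on the reverse path down to time $t$.

### 2.2 Sequential Monte Carlo

Given times $t_0>t_1>\cdots$ and potentials $g_0,g_1,\dots$, SMC moves $n$ particles from $t_{j-1}$ to $t_j$ by the reverse process. It weights each by $g_j(\boldsymbol x_{t_j})/g_{j-1}(\boldsymbol x_{t_{j-1}})$ and draws $n$ new particles independently in proportion to the weights (Del Moral, 2004).

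## 3 CHECKPOINT SMC: OUR PROPOSED APPROACH

We first formalize what a bound on (2) promises, and then describe a sampler that makes optimal use of it.

### 3.1 The Minimax Problem

Let $L=\log(1/p)$. An *error profile* is a function $\delta:(0,1]\to(0,\infty)$. It is *$K$-regular* if

$$|\log\delta(t)-\log\delta(t')|\le K|\log(t/t')|\qquad\text{for all }t,t'.$$

For example, $\delta_0t^\beta$ is $\beta$-regular.

The class $\mathcal I(p,\delta,\rho)$ consists of all 1-strongly log-concave data laws, in any dimension, together with a set $C$ and positive potentials $\tilde h_t$ such that

$$\frac p2\le p_C\le 2p,\qquad e_t\le\delta(t)+L^{-2}\ \ (0<t\le1),\qquad \mathbb E[h_\rho(1-h_\rho)]\le L^{-2}p_C. \tag{3}$$

The last requirement is the *resolution condition*. It says that feasibility is nearly decided at noise variance $\rho$. Its left side is nondecreasing in $\rho$ and tends to zero with $\rho$, so every set satisfies it for small enough $\rho$.

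A sampler knows the data law and $(p,\delta,\rho)$. A *query* returns $\tilde h_t(\boldsymbol x)$ or $\mathbf 1_C(\boldsymbol x)$ at a time and point of its choice. Queries may be adaptive, and all other computation is free. The sampler's error is the TV distance between its output law and the law of $\mathbf X_0$ under $\pi$. Let $\mathcal E(N;p,\delta,\rho)$ be the infimum, over samplers making at most $N$ queries, of the worst error on $\mathcal I(p,\delta,\rho)$.

### 3.2 Constructing Checkpoints

For $\theta\in(0,1)$, define the *checkpoint cost*

$$W_\theta(\delta,\rho)=\inf\Big\{\sum_{j=1}^k\delta(t_j):\ 1=t_0>t_1>\dots>t_k,\ \ t_j\ge(1-\theta)t_{j-1},\ \ t_k\le\rho\Big\}. \tag{4}$$

We can stop at the first $t_k\le\rho$, and delete $t_{j+1}$ whenever $t_{j+2}\ge(1-\theta)t_j$. It therefore suffices to consider $k\le2+2\log(1/\rho)/\theta$.

Every admissible sequence has $t_j\ge(1-\theta)^j$. Hence for nondecreasing $\delta$,

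$$W_\theta(\delta,\rho)=\sum_{j=1}^{k_\rho}\delta\big((1-\theta)^j\big),\qquad k_\rho=\min\{k:(1-\theta)^k\le\rho\}. \tag{5}$$

### 3.3 Algorithm

Algorithm 1 consults the potentials only at the checkpoints and ends with the exact indicator. It makes $(k+1)n$ queries.

> **Algorithm 1** Checkpoint SMC
>
> **Require:** particle count $n$, checkpoints $1=t_0>\dots>t_k$
>
> 1. Set $t_{k+1}=0$. Let $g_0$ be a positive constant, $g_j=\tilde h_{t_j}$ for $1\le j\le k$, and $g_{k+1}=\mathbf 1_C$.
> 2. Draw $n$ particles from $\mathcal N(0,\boldsymbol I)$.
> 3. For $j=1,\dots,k+1$: propagate to $t_j$, weight by $g_j/g_{j-1}$, and resample.
> 4. Return the first particle, or an arbitrary point if all final weights vanish.

## 4 THEORETICAL RESULTS

We begin by bounding how fast the exact potential can grow along a conditioned trajectory. Proofs are given in Appendix A.

**Proposition 1.** *Let the data be 1-strongly log-concave, let $p_C>0$, and let $0<(1-\theta)t\le t'<t\le1$. For all $\ell,z>0$,*

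$$\pi\Big(h_t\ge e^{-\ell}\ \text{ and }\ \log\frac{h_{t'}}{h_t}>\theta\ell+2\sqrt{\theta\ell z}\Big)\le e^{-z}.$$

Under $\pi$, the potential is rarely much below $p$. It therefore grows by at most about $p^{-\theta}$ between checkpoints, and about $p^{-\theta}$ particles can bridge the gap.

For the two theorems, fix $\eta\in(0,1/2)$ and $K\ge0$. They hold for a sufficiently large constant $A=A(\eta,K)$, for every $K$-regular $\delta$, whenever

$$L\ge A,\qquad \theta,\rho\in(0,1),\qquad N:=p^{-\theta}\ge(L/\rho)^A. \tag{6}$$

**Theorem 1.** *Under (6), Algorithm 1 with suitable checkpoints and particle count makes at most $N^{1+\eta}$ queries and has error at most*

$$W_\theta(\delta,\rho)+1/L$$

*on every instance in $\mathcal I(p,\delta,\rho)$.*

The next theorem shows that no other use of the potentials does substantially better.

**Theorem 2.** *Under (6), let $d=\lceil(L/\rho)^{18}\rceil$ and take $\mathcal N(0,\boldsymbol I_d)$ data. There is a random measurable function $V:\mathbb R^d\to\mathbb R$ with the following properties.*

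1. *For every realization, $C=\{V\ge0\}$ and $\tilde h_t=\sigma(V(\hat{\boldsymbol x}_0))$ form an instance in $\mathcal I(p,\delta,\rho L^{-8})$. Also $e_0\le L^{-2}$.*
2. *Every algorithm that evaluates $V$ at no more than $N^{1-\eta}$ adaptively chosen points has error, averaged over $V$, at least*
$$\min\{1,\ (1-\eta)W_\theta(\delta,\rho)\}-1/L.$$
3. *If $(1-\eta)W_\theta(\delta,\rho)\ge1$, such an algorithm outputs a point of $C$ with probability at most $1/L$.*

*Parts 2 and 3 remain true if a query also returns all derivatives of $V$ that exist at the point.*

One evaluation of $V$ answers any query of Section 3.1, so Theorem 2 is a lower bound on $\mathcal E$. For monotone profiles the two theorems give an exact limit.

**Corollary 1.** *Fix $\theta\in(0,1)$ and a nondecreasing $K$-regular profile $\delta$. Let $p\to0$ with $\rho\le L^{-9}$ and $\log(1/\rho)=o(L)$. Then*

$$\mathcal E(p^{-\theta};p,\delta,\rho)\ \longrightarrow\ \min\Big\{1,\ \sum_{j\ge1}\delta\big((1-\theta)^j\big)\Big\}.$$

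*In particular, if $\int_0^1\delta(t)\,dt/t=\infty$, the limit is $1$ for every $\theta<1$.*

## 5 ANALYTICAL EXAMPLES

### 5.1 Errors That Decay During Denoising

The analysis of UA-SMC has a Gaussian approximation error that vanishes as $t\to0$. A power law is a natural model of such decay. For $\delta(t)=\delta_0t^\beta$ with $\beta>0$, the series in Corollary 1 equals $\delta_0/((1-\theta)^{-\beta}-1)$. The theorems also cover smaller budgets.

**Corollary 2.** *Fix $\beta>0$ and let $\delta(t)=\delta_0t^\beta$, where $\delta_0>0$ may depend on $p$. Suppose $p\to0$, $\rho\le L^{-9}$, $\log(1/\rho)=o(\log N)$ and $\log N=o(L)$. Then*

$$\mathcal E(N;p,\delta,\rho)=(1+o(1))\min\Big\{1,\ \frac{\delta_0}{\beta}\cdot\frac{\log(1/p)}{\log N}\Big\}+O(1/L).$$

Potential error is thus amplified by the factor $\log(1/p)/\log N$. While this term is below $1$ and dominates $1/L$, halving the sampling error requires squaring the budget.

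### 5.2 Uniformly Accurate Intermediate Targets

**Corollary 3.** *Fix $\delta_0>0$ and $\theta_0\in(0,1)$. For all small $p$ there is a random $V$, in dimension $\operatorname{polylog}(1/p)$ with standard Gaussian data, such that $p/2\le p_C\le2p$ and the potentials (1) with $\alpha_t\equiv1$ and $\hat V=0$ satisfy $e_t\le\delta_0$ for all $t\in[0,1]$. Any algorithm making at most $p^{-\theta_0}$ evaluations of $V$ finds a feasible point with probability at most $1/L$.*

On these instances every intermediate target of UA-SMC is within $\delta_0$ of the exact one in TV. Nevertheless, with $T$ steps and $n\le p^{-\theta_0}/T$ particles, its output is almost never feasible. This is consistent with its finite-particle bound. It shows that, for small $\delta_0$, the constant in the $n^{-1/2}$ term can be of order $(p^{-\theta_0}/T)^{1/2}$ or larger.

## 6 CONCLUDING REMARKS

For strongly log-concave data and the instance classes above, the sampling error that $L^1$-accurate potentials can guarantee is their total error along the cheapest affordable sequence of checkpoints. SMC with sparse resampling attains this value asymptotically. A better guarantee must use more than the errors $e_t$, for example smoothness of $V$, which our hard instances lack. We have not treated score error or discretization error, and the sharp upper bound for data that are not strongly log-concave remains open.

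## A PROOFS OF THEORETICAL RESULTS

We use four standard facts.

- **Filtering equation** (Fujisaki et al., 1972). Let $\mathbf Y_\gamma=\gamma\mathbf X_0+\mathbf B_\gamma$, where $\mathbf X_0$ is square integrable and $\mathbf B$ is an independent Brownian motion. Then $h=\Pr(\mathbf X_0\in C\mid\mathbf Y_{\le\gamma})$ satisfies $dh=\langle\operatorname{Cov}(\mathbf 1_C(\mathbf X_0),\mathbf X_0\mid\mathbf Y_{\le\gamma}),d\hat{\mathbf B}_\gamma\rangle$, where $\hat{\mathbf B}$ is a Brownian motion in the filtration of $\mathbf Y$.
- **Concentration** (Ledoux, 2001). A $(1/t)$-strongly log-concave vector $\mathbf X$ satisfies $\mathbb E e^{\langle\boldsymbol v,\mathbf X-\mathbb E\mathbf X\rangle}\le e^{t\|\boldsymbol v\|^2/2}$.
- **Campbell's formula** (Kingman, 1993). The sum of a bounded function $f$ over a Poisson process of finite intensity $\Lambda$ has mean $\int f\,d\Lambda$ and variance $\int f^2d\Lambda$.
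- **Gaussian tails.** For $b,x\ge0$, we have $\varphi(b)/(b+1)\le\bar\Phi(b)\le e^{-b^2/2}/2$ and $\bar\Phi(b+x)\le e^{-bx}\bar\Phi(b)$.

### A.1 Proof of Proposition 1

At noise variance $s$ put $\gamma=(1-s)/s$, and realize the process as $\mathbf X_s=s\mathbf Y_\gamma/\sqrt{1-s}$. The posterior density of $\mathbf X_0$ is proportional to $\exp(-U(\boldsymbol x)+\langle\mathbf Y_\gamma,\boldsymbol x\rangle-\gamma\|\boldsymbol x\|^2/2)$. It is $(1/s)$-strongly log-concave and equivalent to the data law, so $h_s>0$.

Let $\boldsymbol a$ be the shift in the posterior mean caused by conditioning on $C$. The covariance in the filtering equation is $h_s\boldsymbol a$. Jensen's inequality and concentration give $e^{\langle\boldsymbol v,\boldsymbol a\rangle}\le e^{s\|\boldsymbol v\|^2/2}/h_s$ for every $\boldsymbol v$. Hence $\|\boldsymbol a\|^2\le2s\log(1/h_s)$. In the clock $u=\log(1/s)$ we have $du=s\,d\gamma$, so

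$$d\langle h\rangle\le2h^2\log(1/h)\,du.$$

Let $q(u)>1$ solve $q'=q(q-1)$, which means that $1-1/q$ is proportional to $e^u$. By Itô's formula, the drift of $h^{q}$ is at most $h^q\log(1/h)\,(q(q-1)-q')=0$. So $h^q$ is a bounded supermartingale.

Fix $\lambda>0$ and choose $q=1+\lambda$ at time $t'$. At time $t$ we then have $1-1/q\ge(1-\theta)\lambda/(1+\lambda)$, and so

$$q\ge\frac{1+\lambda}{1+\theta\lambda}\ge(1+\lambda)(1-\theta\lambda).$$

It follows that

$$\mathbb E_\pi\big[(h_{t'}/h_t)^\lambda\mid\mathbf X_t\big]=\frac{\mathbb E[h_{t'}^{1+\lambda}\mid\mathbf X_t]}{h_t^{1+\lambda}}\le h_t^{-\theta\lambda(1+\lambda)}.$$

On $\{h_t\ge e^{-\ell}\}$, Markov's inequality with $\lambda=\sqrt{z/(\theta\ell)}$ gives the claim. □

### A.2 Proof of Theorem 1

Write $W=W_\theta(\delta,\rho)$. We may assume $W\le1-1/L$. Choose checkpoints of cost at most $W+L^{-2}$ with

$$k\le2+2\log(1/\rho)/\theta\le2+2L/A\le L/2-1.$$

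Then $\sum_{j=1}^ke_{t_j}\le W+1/(2L)\le1$. Set

$$\varepsilon=L^{-3},\qquad z=\log(1/\varepsilon),\qquad \log B=\theta(L+z)+2\sqrt{\theta(L+z)z},\qquad n=\lceil BL^9\rceil.$$

Since $\theta L=\log N\ge A\log L$, we have $B\ge2$ and $(k+1)n\le N^{1+\eta}$ for large $A$. The constant $g_0$ does not affect the algorithm, so take $g_0=p_C=h_{t_0}$.

**Step 1: good trajectories.** Let $G$ be the event that $\mathbf X_0\in C$, that $g_j\ge\varepsilon h_{t_j}$ for $j\le k$, and that $h_{t_j}\le Bh_{t_{j-1}}$ for $1\le j\le k+1$. We bound the three ways in which $G$ can fail under $\pi$.

- If $g_j<\varepsilon h_{t_j}$, then $|h_{t_j}-g_j|\ge(1-\varepsilon)h_{t_j}$. This event has probability at most $e_{t_j}/(1-\varepsilon)$.
- We have $\pi(h_t<\varepsilon p)\le\varepsilon p/p_C\le2\varepsilon$. So for $j\le k$, Proposition 1 with $\ell=L+z$ gives $\pi(h_{t_j}>Bh_{t_{j-1}})\le3\varepsilon$.
- The ratio condition can fail at $j=k+1$ only if $h_{t_k}<1/2$. By (3), this has probability at most $2\mathbb E[h_{t_k}(1-h_{t_k})]/p_C\le2L^{-2}$.

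Together these give

$$\pi(G^c)\le W+\frac1{2L}+O(L^{-2}). \tag{7}$$

**Step 2: unnormalized particle measures.** Let $\Gamma_0$ be the unit mass on the empty path, and $\hat Z_0=g_0$. For the particle paths $\boldsymbol x^i_{1:j}$ at times $t_1,\dots,t_j$, taken before the $j$th resampling, define

$$\Gamma_j(f)=\frac{\hat Z_{j-1}}n\sum_{i=1}^n\frac{f(\boldsymbol x^i_{1:j})}{g_{j-1}(\boldsymbol x^i_{j-1})},\qquad\hat Z_j=\Gamma_j(g_j).$$

Resampling draws from $\Gamma_j(g_j\,\cdot)/\hat Z_j$. Let $P$ denote one reverse transition. Given the particle system through the weighting at stage $j-1$, the quantity $\Gamma_j(f)$ is an average of $n$ independent terms. Each has mean $\Gamma_{j-1}(Pf)$ and second moment $\hat Z_{j-1}\Gamma_{j-1}(P(f^2)/g_{j-1})$. In particular $\mathbb E\Gamma_j(f)=\mathbb Ef$. Thus $\mathbb E\hat Z_j\le2p_C$ for all $j$, and $\mathbb E\hat Z_{k+1}=p_C$.

Fix a measurable set $Q$, and let $H_j$ be the conditional probability of $G\cap\{\mathbf X_0\in Q\}$ given the path through $t_j$. Then $PH_j=H_{j-1}$ and $H_j\le h_{t_j}$. Moreover, $H_j=0$ unless $h_{t_j}\le Bh_{t_{j-1}}\le(B/\varepsilon)g_{j-1}$. Therefore $H_j^2\le(B/\varepsilon)g_{j-1}H_j$, and Cauchy–Schwarz gives

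$$\mathbb E|\Gamma_j(H_j)-\Gamma_{j-1}(H_{j-1})|\le\mathbb E\sqrt{\frac B{\varepsilon n}\hat Z_{j-1}\Gamma_{j-1}(H_{j-1})}\le p_C\sqrt{\frac{2B}{\varepsilon n}}.$$

Put $M=\Gamma_{k+1}(H_{k+1})$. Summing over $j$ yields $\mathbb E|M-\mathbb EM|\le p_CL^{-2}$.

**Step 3: the output law.** The output lies in $Q$ with probability at least $\mathbb E[M/\hat Z_{k+1}]$, where $0/0=0$. By Cauchy–Schwarz this is at least $(\mathbb E\sqrt M)^2/p_C$. Also

$$(\mathbb E\sqrt M)^2=\mathbb EM-\operatorname{Var}\sqrt M\ge\mathbb EM-\mathbb E(\sqrt M-\sqrt{\mathbb EM})^2\ge\mathbb EM-\mathbb E|M-\mathbb EM|.$$

Since $\mathbb EM=p_C\,\pi(G\cap\{\mathbf X_0\in Q\})$, the output lies in $Q$ with probability at least $\pi(\mathbf X_0\in Q)-\pi(G^c)-L^{-2}$. This holds for every $Q$, so (7) completes the proof. □

### A.3 Tools for the Lower Bound

Write $\Delta=\log(1/(1-\theta))$. The first tool spreads mass $W_\theta(\delta,\rho)$ over logarithmic time without overloading any short interval.

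**Proposition 2.** *There is a measure $\mu_0$ on $[0,\log(1/\rho)]$ of total mass $W_\theta(\delta,\rho)$ such that $\mu_0([r_1,r_2])\le\delta(e^{-r_2})$ whenever $r_2\ge0$ and $r_2-r_1<\Delta$.*

*Proof.* Let $w(u)=W_\theta(\delta,e^{-u})$ for $u>0$, and $w(u)=0$ for $u\le0$. This function is nondecreasing. A checkpoint sequence that reaches $e^{-(u-\Delta)}$ either already reaches $e^{-u}$ or can be extended by the checkpoint $e^{-u}$. Hence

$$w(u)-w(u-\Delta)\le\delta(e^{-u})\qquad(u>0).$$

Let $\mu_0$ be the Lebesgue–Stieltjes measure of $u\mapsto w(\min\{u,\log(1/\rho)\})$. It has the stated support and mass. For $r_2<u<r_1+\Delta$ we have $\mu_0([r_1,r_2])\le w(u)-w(u-\Delta)\le\delta(e^{-u})$. Let $u\downarrow r_2$. □

From now on the data are standard Gaussian, and $\|\cdot\|_1$ is the $L^1$ norm under the standard Gaussian measure. For a unit vector $\boldsymbol v$, the half-space $\{\langle\boldsymbol v,\cdot\rangle\ge b\}$ has exact potential $F_{b,t}(\langle\boldsymbol v,\cdot\rangle)$, where

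$$F_{b,t}(x)=\bar\Phi\Big(\frac{b-\sqrt{1-t}\,x}{\sqrt t}\Big),\qquad F_{b,0}(x)=\mathbf 1\{x\ge b\}.$$

Note that $\|F_{b,t}\|_1=\bar\Phi(b)$ and that $F_{b,1}$ is constant.

**Proposition 3.** *For $t,t'\in[0,1]$, $\ \|F_{b,t}-F_{b,t'}\|_1\le2\varphi(b)\sqrt{|t-t'|}$.*

*Proof.* Put $t=\sin^2\omega$ with $\omega\in[0,\pi/2]$. Differentiating and completing the square gives

$$|\partial_\omega F_{b,t}(x)|\,\varphi(x)=\varphi(b)\,\frac{|x-b\cos\omega|}{\sin^2\omega}\,\varphi\Big(\frac{x-b\cos\omega}{\sin\omega}\Big).$$

The integral over $x$ is at most $\varphi(b)$. Finally,
$$|t-t'|=\sin(\omega+\omega')\sin|\omega-\omega'|\ge\sin^2|\omega-\omega'|\ge|\omega-\omega'|^2/4. \qquad □$$

An algorithm could find a half-space by querying points of large norm, so we use cones instead. Let $\Psi$ be the distribution function of one coordinate of a uniform point on the unit sphere. Define

$$\psi_{\boldsymbol v}(\boldsymbol x)=\Phi^{-1}\big(\Psi(\langle\boldsymbol v,\boldsymbol x\rangle/\|\boldsymbol x\|)\big),\qquad\psi_{\boldsymbol v}(0)=0.$$

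This quantity is exactly standard normal when $\boldsymbol v$ is fixed and $\boldsymbol x$ is Gaussian. It is also standard normal when $\boldsymbol x\ne0$ is fixed and $\boldsymbol v$ is uniform.

**Proposition 4.** *There is an absolute constant $c_0$ with the following property. If $\zeta,\varepsilon\in(0,1/2)$ and $d\ge c_0\zeta^{-2}\log^3(1/\varepsilon)$, then every nondecreasing $F:\mathbb R\to[0,1]$ satisfies*

$$\|F(\psi_{\boldsymbol v})-F(\langle\boldsymbol v,\cdot\rangle)\|_1\le\zeta\|F\|_1+\varepsilon.$$

*Proof.* By integrating over the level sets of $F$, it suffices to treat $F=\mathbf 1_{[y,\infty)}$. Let $Z=\langle\boldsymbol v,\mathbf X\rangle$ and $R=\|\mathbf X-Z\boldsymbol v\|/\sqrt{d-1}$. Since $\psi_{\boldsymbol v}$ is an increasing function of $Z/R$, the cone $Q=\{\psi_{\boldsymbol v}\ge y\}$ equals $\{Z\ge cR\}$ almost surely, for some $c$.

Set $Y=4\sqrt{\log(1/\varepsilon)}$, $\nu=\zeta/(20Y^2)$ and $H_\pm=\{Z\ge c\pm|c|\nu\}$. By chi-square concentration, $|R-1|\le\nu$ except with probability $\varepsilon/6$. On that event $H_+\subset Q\subset H_-$. Thus

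$$\Pr(Q\triangle H_+)\le\Pr(H_-\setminus H_+)+\varepsilon/6.$$

The half-spaces $H_+$ and $\{Z\ge y\}$ are nested, and $\Pr(Z\ge y)=\Pr(Q)$. Therefore $\Pr(Q\triangle\{Z\ge y\})\le2\Pr(Q\triangle H_+)$.

If $|c|>Y$, then $\Pr(H_-\setminus H_+)\le\bar\Phi(Y/2)\le\varepsilon/4$. If $|c|\le Y$, then $\varphi/\bar\Phi\le2Y+1$ between the two thresholds, so

$$\Pr(H_-\setminus H_+)\le\big(e^{2Y\nu(2Y+1)}-1\big)\Pr(H_+)\le\tfrac\zeta2\big(\bar\Phi(y)+\varepsilon/6\big).$$

Either case gives the claim. □

### A.4 Proof of Theorem 2

The feasible set will be close to a union of random cones, and $h_t$ close to a sum with one term per cone. We replace the small terms by their mean, delete the middle terms, and keep the large terms. A query is then uninformative unless it meets a large term. Proposition 2 staggers the times at which different cones are deleted.

Constants in $O(\cdot)$ are absolute, and $A$ is taken large throughout.

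**Step 1: parameters and cones.** Set

$$\zeta=L^{-3},\qquad J=\lceil L^8/\rho\rceil,\qquad z=4\log J,\qquad s_j=j/J\quad(0\le j\le J),$$

$$y_1=\sqrt{2(L+z)},\qquad y_2=\sqrt{2L\big(1-(1-\eta/2)\theta\big)},\qquad\kappa_1=\bar\Phi(y_1),\qquad\kappa_2=\bar\Phi(y_2).$$

By (6) and the Gaussian tail bounds,

$$z\le36\theta L/A,\qquad\eta L\le y_2^2\le y_1^2\le4L,\qquad\kappa_1\le pJ^{-4},\qquad\kappa_2\ge pN^{1-\eta/2}/L. \tag{8}$$

Let $m=\min\{1,(1-\eta)W_\theta(\delta,\rho)\}$. Rescale $\mu_0$ to a measure $\mu$ of mass $m$, so that $\mu\le(1-\eta)\mu_0$. Put $b(r)=y_1e^{r/2}$. On the support of $\mu$ we have $y_1\le b(r)\le b_*:=2\sqrt{L/\rho}$.

Draw a Poisson process $(\boldsymbol v_i,r_i)_{i\ge1}$ of unit vectors and levels with the finite intensity

$$\frac{p}{\bar\Phi(b(r))}\,\mathrm{Unif}(d\boldsymbol v)\,\mu(dr),$$

and write $b_i=b(r_i)$. These points define the *hidden cones* $\{\psi_{\boldsymbol v_i}\ge b_i\}$. Add one *known cone*, with a fixed axis $\boldsymbol v_0$ and $\bar\Phi(b_0)=(1-m)p$. Define

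$$f_{i,t}=F_{b_i,t}(\psi_{\boldsymbol v_i}),\qquad S_t=\sum_{i\ge0}f_{i,t}.$$

If $m=1$, omit the known cone and set $f_{0,t}=0$. Away from the origin, these functions depend only on the direction of their argument.

**Step 2: the mass of the middle terms.** Let

$$q_s(b)=\frac{\big\|F_{b,s}\,\mathbf 1\{\kappa_1\le F_{b,s}<\kappa_2\}\big\|_1}{\bar\Phi(b)}.$$

We claim that for $s\in[0,1]$ and $t\in(0,1]$ with $|s-t|\le1/J$,

$$\int q_s(b(r))\,\mu(dr)\le\min\{1,\delta(t)\}+2e^{-z}. \tag{9}$$

The integral is at most $1$, and it vanishes at $s=0$. So let $s>0$.

Let $b+D$ be a standard normal variable conditioned to exceed $b$, and let $\xi$ be an independent standard normal. The variable $\sqrt{1-s}\,(b+D)+\sqrt s\,\xi$ has density $F_{b,s}\varphi/\bar\Phi(b)$. Substituting it into $F_{b,s}$ gives

$$q_s(b)=\Pr\Big(y_2<y-\xi'-\frac{(1-s)bD}{y}\le y_1\Big),\qquad y=b\sqrt s,\quad\xi'=\sqrt{1-s}\,\xi.$$

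Except with probability $2e^{-z}$, both $bD\le z$ and $|\xi'|\le\sqrt{2z}$. By (8), $\nu:=\sqrt{2z}/y_2$ is at most $\sqrt{72/(\eta A)}$, which is small. Outside the exceptional event, the displayed inequalities force $y\ge y_2+\xi'\ge y_2/2$. They then force $y\le y_3+\xi'$, where $y_3=y_1+2z/y_2$.

For $b=b(r)$ and $u=\log(1/s)$ we have $y=y_1e^{(r-u)/2}$. Hence $r$ must lie in

$$I(\xi')=\Big[u+2\log\frac{y_2+\xi'}{y_1},\ \ u+2\log\frac{y_3+\xi'}{y_1}\Big].$$

The law of $\xi'$ does not depend on $r$. It therefore suffices to show that $\mu(I(\xi'))\le\delta(t)$ whenever $|\xi'|\le\sqrt{2z}$.

The length of $I(\xi')$ is

$$2\int_{y_2}^{y_3}\frac{dy}{y+\xi'}\le\frac{\log(y_3^2/y_2^2)}{1-\nu}\le\frac{(1-\eta/2)\Delta+5z/(\eta L)}{1-\nu}<\Delta.$$

The second inequality uses $y_3/y_1\le1+2z/(\eta L)$ and the convexity of $x\mapsto-\log(1-x)$. The third uses $z/L\le36\theta/A\le36\Delta/A$.

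The left endpoint of $I(\xi')$ is at least $u-\log(16/\eta)$. If $s<\eta\rho/16$, the interval therefore misses the support of $\mu$. Otherwise $|\log(t/s)|=O(1/(\eta L^8))$, and the right endpoint is within $O(\nu)$ of $u$. If that endpoint is negative, the interval has no mass. If it is not, Proposition 2 and $K$-regularity give

$$\mu(I(\xi'))\le(1-\eta)\,\delta(t)\,e^{O(K\nu+K/(\eta L^8))}\le\delta(t).$$

This proves (9).

**Step 3: a good realization.** Split $\sum_{i\ge1}f_{i,s_j}$ into $\mathrm{Small}_j+\mathrm{Mid}_j+\mathrm{Large}_j$, according to whether the value of a term lies in $[0,\kappa_1)$, $[\kappa_1,\kappa_2)$ or $[\kappa_2,1]$. Let $\mathcal U$ be the union of all cones. Campbell's formula and $\bar\Phi(b_i)\le\kappa_1$ for $i\ge1$ give the following facts.

- For $\boldsymbol x\ne0$, $\mathrm{Small}_j(\boldsymbol x)$ has a mean $c_j\le p$ that does not depend on $\boldsymbol x$. Its variance is at most $\kappa_1p$.
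- $\|\mathrm{Mid}_j\|_1=\sum_{i\ge1}\bar\Phi(b_i)q_{s_j}(b_i)$ has mean $p\int q_{s_j}(b(r))\,\mu(dr)$ and variance at most $\kappa_1p$.
- $\|S_0\|_1=\sum_{i\ge0}\bar\Phi(b_i)$ has mean $p$ and variance at most $\kappa_1p$.
- A fixed $\boldsymbol x\ne0$ lies in a Poisson number of hidden cones, with mean $mp$. Hence $\mathbb E\|S_0-\mathbf 1_{\mathcal U}\|_1\le2p^2$.

Consider the random quantity

$$\sum_{j=0}^J\Big(\|\mathrm{Small}_j-c_j\|_1+\big|\|\mathrm{Mid}_j\|_1-\mathbb E\|\mathrm{Mid}_j\|_1\big|\Big)+\big|\|S_0\|_1-p\big|+\|S_0-\mathbf 1_{\mathcal U}\|_1.$$

Its mean is at most $(2J+3)pJ^{-2}+2p^2\le\zeta p/2$. Let $\mathcal G$ be the event that it is at most $\zeta p$, so that $\Pr(\mathcal G)\ge1/2$. The random instance is built from the Poisson process conditioned on $\mathcal G$.

Define

$$g_j=f_{0,s_j}+c_j+\mathrm{Large}_j.$$

On $\mathcal G$, the tail bounds give $\sum_{i\ge1}\varphi(b_i)\le2(b_*+1)p$. They also give $\varphi(b_0)\le\varphi(\bar\Phi^{-1}(p))\le(b_*+1)p$. Proposition 3 now yields

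$$\|S_t-S_{t'}\|_1=O(b_*p/\sqrt J)=O(\zeta p)\qquad\text{for }|t-t'|\le2/J. \tag{10}$$

Combining this with (9), we obtain

$$\|S_t-g_j\|_1\le p\min\{1,\delta(t)\}+O(\zeta p)\qquad\text{for }t>0,\ |t-s_j|\le1/J. \tag{11}$$

At time zero every term is $0$ or $1$, so $g_0=S_0$.

**Step 4: the function $V$.** The norm of Tweedie's estimate nearly determines the time. This lets a single function encode every $g_j$. Let $\bar g_j$ be $g_j$ clipped to $[\zeta p,1-\zeta]$. Let $j(\boldsymbol x)$ index the grid point $s_j$ nearest to $1-\|\boldsymbol x\|^2/d$, with ties broken downward. Set

$$V(\boldsymbol x)=\sigma^{-1}\big(\bar g_{j(\boldsymbol x)}(\boldsymbol x)\big).$$

Let $\mathcal R$ be the shell $\{|\|\boldsymbol x\|^2/d-1|<1/(2J)\}$. For the stated $d$, chi-square concentration gives $\Pr(\mathcal R^c)\le\zeta p$. On $\mathcal R$ we have $j(\boldsymbol x)=0$, so $C=\{V\ge0\}$ coincides there with $\mathcal U$. Hence

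$$\|\mathbf 1_C-S_0\|_1\le2\zeta p,\qquad p_C=(1+O(\zeta))p. \tag{12}$$

Apply Proposition 4 with $\varepsilon=\zeta\bar\Phi(b_*)$. The dimension is large enough because $\log(1/\varepsilon)=O(L/\rho)$. Summing over the cones shows that, for every $t$, the function $S_t$ is within $O(\zeta p)$ of $\sum_iF_{b_i,t}(\langle\boldsymbol v_i,\cdot\rangle)$ in $L^1$. Conditional expectation given $\mathbf X_t$ is an $L^1$ contraction. It maps this sum at time $0$ to the sum at time $t$, and it maps $\mathbf 1_C$ to $h_t$. With (12), this gives

$$\|h_t-S_t\|_1=O(\zeta p)\qquad(0\le t\le1). \tag{13}$$

Since $\hat{\boldsymbol x}_0=\sqrt{1-t}\,\boldsymbol x$, the potential is $\tilde h_t(\boldsymbol x)=\bar g_j(\boldsymbol x)$ with $j=j(\sqrt{1-t}\,\boldsymbol x)$. This also holds at $t=1$, because $g_J$ is constant. The index $j$ depends only on $\|\boldsymbol x\|$, and on $\mathcal R$ it satisfies $|s_j-t|<1/J$.

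The radius and direction of a Gaussian vector are independent. Clipping increases the distance to $h_t$ by at most $\zeta p+\zeta h_t$ pointwise. Therefore

$$\|h_t-\tilde h_t\|_1\le\Pr(\mathcal R^c)+\zeta p+\zeta p_C+\|h_t-S_t\|_1+\max_{j:\,|s_j-t|<1/J}\|S_t-g_j\|_1.$$

By (11)–(13), $e_t\le\delta(t)+O(\zeta)$ for $t>0$, and $e_0=O(\zeta)$.

Finally, $h_t(1-h_t)\le|h_t-\mathbf 1_C|$ pointwise. At $t=\rho L^{-8}\le2/J$, equations (10), (12) and (13) bound the mean of the right side by $O(\zeta p)$. Since $\zeta=L^{-3}$, part 1 follows.

**Step 5: queries.** Define $V^\circ$ in the same way as $V$, but with every $\mathrm{Large}_j$ removed. It does not depend on the Poisson process. Call $\boldsymbol x\ne0$ *revealing* if $f_{i,s_j}(\boldsymbol x)\ge\kappa_2$ for some $i\ge1$ and some $j$.

At any point that is not revealing, $V$ and $V^\circ$ agree on a neighborhood. Away from the origin, this holds because there are finitely many terms and each is upper semicontinuous. Near the origin, $j(\boldsymbol x)=J$ and $\mathrm{Large}_J=0$.

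For every fixed $\boldsymbol x\ne0$ and every $j$, the sum $\sum_{i\ge1}f_{i,s_j}(\boldsymbol x)$ has mean $mp$. By Markov's inequality, $\boldsymbol x$ is revealing with probability at most $(J+1)p/\kappa_2$. Conditioning on $\mathcal G$ at most doubles this.

Fix the algorithm's random seed and run it on $V^\circ$. Its queries and its output form a list of at most $2N^{1-\eta}$ points that does not depend on the cones. By (8) and (6), the probability given $\mathcal G$ that the list contains a revealing point is at most

$$2N^{1-\eta}\cdot\frac{2(J+1)p}{\kappa_2}\le8JLN^{-\eta/2}\le\zeta.$$

If the list has no revealing point, the run on $V$ is identical to the run on $V^\circ$. So the output on $V$ is revealing with probability at most $\zeta$.

Every point of a hidden cone is revealing, as one sees by taking $j=0$. On $\mathcal G$, the union of the hidden cones has Gaussian measure at least $\Pr(\mathcal U)-(1-m)p\ge mp-2\zeta p$. Its intersection with $\mathcal R$ lies in $C$. The target therefore gives it mass at least $m-O(\zeta)$, while the algorithm gives it average mass at most $\zeta$. This proves part 2.

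If $m=1$, there is no known cone and $V^\circ<0$ everywhere. Every feasible point is then revealing, which proves part 3. □

### A.5 Proofs of the Corollaries

Write the budget as $p^{-\theta}$, fix a small $\eta>0$, and set $\theta_\pm=\theta/(1\mp\eta)$. Apply Theorem 1 with $(\theta_-,\rho)$ and Theorem 2 with $(\theta_+,1/L)$. Under the hypotheses of Corollary 1 or 2, condition (6) holds for both pairs once $p$ is small. Also $\mathcal I(p,\delta,L^{-9})\subset\mathcal I(p,\delta,\rho)$. Hence

$$\min\{1,(1-\eta)W_{\theta_+}(\delta,1/L)\}-\frac1L\ \le\ \mathcal E\ \le\ \min\{1,W_{\theta_-}(\delta,\rho)\}+\frac1L.$$

*Corollary 1.* By (5), the two costs tend to $\sum_{j\ge1}\delta((1-\theta_\pm)^j)$. By the integral test, this series diverges for every $\theta$ if $\int_0^1\delta(t)\,dt/t=\infty$. Otherwise it converges locally uniformly in $\theta$, by monotonicity, and so is continuous in $\theta$. Let $\eta\to0$. □

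*Corollary 2.* Here $\theta\to0$, and the profile is $\beta$-regular for every $\delta_0$. By (5), the two costs equal $(1+o(1))\delta_0/(\beta\theta_\pm)$. Let $\eta\to0$. □

*Corollary 3.* Apply Theorem 2 with $\delta\equiv\delta_0/2$, $\rho=1/L$, and fixed $\eta$ and $\theta<1$ such that $(1-\eta)\theta=\theta_0$. By (5), $W_\theta(\delta,\rho)\ge\delta_0\log L/(2\Delta)$, which tends to infinity. Parts 1 and 3 give the claim. □
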